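# Retraining on Adjacent-Pair Preferences Can Take Nearly Quadratically Many Deployments

Claude

*Autonomous unpublished manuscript*

## Abstract

FairPairs uses clicks to compare documents that are adjacent in a ranking. A search engine can alternate between collecting these comparisons and deploying a ranking function that minimizes error on them. We determine the worst-case length of this loop up to a polylogarithmic factor, assuming that the hypothesis class contains the ideal function and that each deployment settles all of its adjacent comparisons. For lists of $n$ documents, every error minimizer converges within $o(n^2)$ deployments. Yet an error minimizer with a fixed, unfavorable tie-breaking rule needs $\Omega(n^2/\log^3 n)$, even for a single query. We then construct a class over exponentially many queries, and a click model satisfying the FairPairs assumptions, for which better tie-breaking does not help. There, every learner that deploys members of the class and moves results by a bounded number of ranks needs $\Omega(n^2/\log^3 n)$ deployments to become ideal on all queries.

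## Introduction

Learning to rank from clicks requires separating the relevance of a result from the effect of its position. The FairPairs algorithm of Radlinski and Joachims (2006) does this by randomly exchanging neighboring results. Its authors proved that, under two assumptions on users, minimizing error on the collected preferences recovers the ideal ranking function once *every* pair of documents has been observed often enough. Because FairPairs only compares neighbors, they proposed inserting random documents to reach the other pairs. They also suggested that transitivity might substantially reduce the number of observations needed.

The least invasive way to reach new pairs is to retrain, since a new ranking function creates new neighbors. Any imperfect list has a misordered adjacent pair, and an error minimizer never repeats an observed mistake. So at most $\binom n2$ imperfect functions are deployed. This bound looks very loose. It credits each deployment with one comparison, whereas the learner receives $n-1$ of them together with all their transitive consequences.

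In this paper we show that the bound is nearly tight. Suppose that the class contains the ideal function and that each deployment settles all adjacent comparisons. Let $F(n)$ be the largest number of imperfect deployments an error minimizer can make. We prove

$$\Omega\!\left(\frac{n^2}{\log^3 n}\right)\le F(n)= o(n^2).$$

The lower bound is an explicit example with one query and adversarial tie-breaking. We then turn it into a lower bound for exact convergence that holds for all learners, provided they present only local perturbations of functions from a certain class over many queries. In contrast, $O(\log n)$ deployments suffice when arbitrary lists may be presented. Thus exploration beyond FairPairs is unnecessary for convergence, but in the worst case it gives an exponential speedup.

We first review related feedback models and define the loop. We then present the example, prove the lower bounds and discuss their scope. The upper bound comes last.

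## Feedback Alternatives

Earlier work on finding an order interactively falls into three groups. In the first, the learner chooses its comparisons freely. Ajtai, Komlós, and Szemerédi (1983) showed that $n$ items can be sorted in $O(\log n)$ rounds, each comparing disjoint pairs. Disjoint pairs can be made adjacent in one list, which gives the $O(\log n)$ bound just mentioned. The lists this requires need not minimize error or belong to a given class.

In the second, the learner follows a particular update rule. Raman et al. (2013) combine pair swaps with a perceptron. BubbleRank (Li et al. 2019) explores in the manner of FairPairs and permanently exchanges neighbors that it finds misordered. Without noise, repeatedly reversing all maximal decreasing segments sorts any list in $n-1$ rounds (Ungar 1982; see Asinowski, Banderier, & Hackl 2021). One might therefore expect a linear bound for every rule that respects the data. Our example rules this out.

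The third group is closest to our work. Here the learner proposes a list and is told *one* misordered pair. The optimal number of rounds is $\Theta(n\log n)$, whether the pair is adjacent (Emamjomeh-Zadeh & Kempe 2017) or arbitrary (Bei, Chen, & Zhang 2013; Alon, Moran, & Moran 2026). The last of these papers also treats false reports and low-dimensional linear classes. A careless learner easily takes quadratic time in this model, as Emamjomeh-Zadeh and Kempe note for bubble sort. However, these lower bounds rely on an adversary who withholds all comparisons but one. FairPairs reports every adjacent pair, including the correctly ordered ones. For this feedback we know of no earlier superlinear lower bound, and no subquadratic upper bound covering all error minimizers.

Finally, restricting queries to a hypothesis class is known to slow down learning in other settings (Angluin 1990). Our passage from one learner to all learners borrows the device of a hidden string that is revealed one symbol at a time, as in lower bounds for the LeadingOnes problem (Droste, Jansen, & Wegener 2006).

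## Retraining on Adjacent Pairs

We now define the loop. There are finitely many queries, each with $n$ documents of distinct relevance. For a given query, we write $u<v$ if $u$ is more relevant than $v$. Lists are written from left (top) to right (bottom), so the ideal list is increasing. A *descent* is an adjacent pair in decreasing order. Cutting a list at its descents divides it into increasing *runs*.

A ranking function assigns a list to each query. The learner has a class $H$ that contains the ideal function $f^*$. In a *complete deployment*, it picks $f\in H$ and learns, for each query, the correct order of every pair adjacent under $f$.

This models running FairPairs for long enough. FairPairs divides the list into adjacent pairs in one of the two possible ways and flips each pair independently with probability $1/2$. A click on the lower member of a pair is a vote for that member. Radlinski and Joachims (2006) show that the more relevant member gets more votes in expectation under two assumptions:

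- *Document Identity:* click probabilities depend on the presented documents only through their relevances.
- *Relevance Score:* raising a result's relevance increases its click probability by more than the same change to the preceding result would.

Once every tested pair has a correct majority, $f^*$ minimizes the number of violated votes on each pair separately. The minimizers in $H$ are then exactly the functions that order all tested pairs correctly. An *error minimizer* is any learner that always deploys such a function.

**Definition 1.** *A sequence of lists $h_0,\dots,h_{T-1}$ of the same $n$ documents is slow if none of them is increasing and, for all $s<t$, every pair adjacent in $h_s$ appears in increasing order in $h_t$. Let $F(n)$ be the maximum length of a slow sequence.*

This agrees with the meaning of $F(n)$ in the introduction.

**Lemma 1.** *With complete deployments and $f^*\in H$, every error minimizer deploys $f^*$ from deployment $F(n)+1$ onward. For a single query, some error minimizer with a fixed order of preference makes $F(n)$ nonideal deployments.*

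*Proof.* Once the ideal list is deployed for a query, no other list is consistent with the data. The lists deployed for that query before then form a slow sequence. Conversely, take a longest slow sequence and any class that contains it and the ideal list. Prefer $h_0,h_1,\dots$ in this order. After $t$ deployments, each of $h_0,\dots,h_{t-1}$ is refuted by one of its own descents, while $h_t$ is consistent. So $h_t$ is deployed next. □

Slow sequences can also be made to withstand comparisons at a greater distance.

**Lemma 2.** *If $d\ge1$ and $n\ge dm$, there is a sequence of $F(m)$ lists of $n$ documents, none increasing, such that any two documents at most $d$ ranks apart in one list are in increasing order in all later lists. In particular, $F$ is nondecreasing.*

*Proof.* In a slow sequence on $m$ documents, replace each document by a block of at least $d$ consecutive documents, always shown in increasing order. Documents at most $d$ ranks apart lie in the same block or in adjacent blocks. □

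## A Slow Sequence

We present the construction by example and then give the general rule. The difficulty is that a long slow sequence can reveal only a few new relations per round. Yet every descent must be new, and every document always has neighbors. Our solution resembles an odometer. Short chains of documents move left step by step and then jump back. The jump is allowed because the documents that they passed have meanwhile moved out of the way.

| Round | Left half of the list |
|---|---|
| 0 | $\beta_1\cdots\beta_{13}\;\,x_1\;\,y_1\;\,\beta_{14}\;\,x_2\;\,R_0\;\,y_2\;\,\beta_{15}\;\,x_3\;\,R_1\;\,y_3y_4\;\,\beta_{16}$ |
| 1 | $\beta_1\cdots\beta_{9}\;\,x_1\;\,y_1y_2\;\,\beta_{10}\;\,x_2\;\,R_0\;\,y_3\;\,\beta_{11}\;\,x_3\;\,R_1\;\,y_4\;\,\beta_{12}\cdots\beta_{16}$ |
| 2 | $x_1x_2x_3g\;\,\beta_1\cdots\beta_{5}\;\,x_4\;\,y_1\;\,\beta_{6}\;\,x_5\;\,R_0\;\,y_2\;\,\beta_{7}\;\,x_6\;\,R_1\;\,y_3y_4g'\;\,\beta_{8}\cdots\beta_{16}$ |

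Table 1: Three rounds of the construction with $k=1$ and $N=2$.

In Table 1, the $y$ documents advance in round 1 and jump back in round 2. Used $x$ documents retire to the front, and replacements arrive from a reserve in the right half. The right half mirrors the left, and its own reserves are stored in $R_0$ and $R_1$. Each reserve is shielded by a guard document, such as $g$ or $g'$, that is replaced only once every $N$ rounds. Adding levels lets us make $N$ nearly as large as $n$.

**Parameters.** Let $k\ge1$, let $N\le 2^k$ be a power of two, and let $T=N2^k$. The rounds $0,\dots,T-1$ are divided into *epochs* of $N$ rounds, numbered $0,\dots,2^k-1$.

**Slots.** We define words in the letters $a_0,\dots,a_k$, $b_1,\dots,b_k$ and $R_0,\dots,R_k$. Let

$$\lambda_0=a_0,\qquad \lambda_j=a_jb_j\lambda_{j-1},\qquad \mu_0=\lambda_k,\qquad \mu_j=a_kb_ka_{k-1}b_{k-1}\cdots a_jb_j$$

for $1\le j\le k$. With products denoting concatenation in increasing order of the index, let

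$$W=\prod_{j=1}^k\big(b_j\lambda_{j-1}\lambda_j\big)\;\prod_{i=0}^k\big(R_i\mu_i\big).$$

Each occurrence of a letter is a *slot*. Let $p_j$ and $q_j$ be the numbers of $a_j$ slots and $b_j$ slots. Then $p_0=2k+1$, while $p_j=2k-j+2$ and $q_j=p_j+1$ for $j\ge1$.

The word ends with the last $b_k$. The last $b_j$ comes after every $a_j$ and every $a_{j-1}$. Two consecutive slots always have one of these forms:

1. $a_jb_j$, where this is not the first $b_j$;
2. $b_ja_{j-1}$, where this is not the first $a_{j-1}$ if $j\ge2$;
3. $R_ia_k$, where this is not the first $a_k$;
4. $a_0$ followed by the first $a_j$ ($j\ge 1$), the first $b_j$, $R_0$ or $R_1$;
5. the last $b_j$ followed by $R_{j+1}$.

**Documents.** For $0\le j\le k$, the chain $A_j$ consists of $2^{k-j}$ successive *generations*. Each generation has $2^j+p_j-1$ *workers* followed by $2^j$ *guards*. Generations and guards are numbered from zero along the chain. Generation $g$ is *live* during epochs $g2^j,\dots,(g+1)2^j-1$, and is *retired* afterward. Guard $e$ is *on duty* in epoch $e$, so it belongs to the live generation. The *reserve* of $A_j$ consists of the guard on duty and everything after it in $A_j$.

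For $1\le j\le k$, the chain $B_j$ has $2Nq_j$ documents. Finally, each document $v$ of the $A$ and $B$ chains has a *twin* $\bar v$, whose twin is $v$.

**Ideal order.** The $A$ documents come first. They are ordered by the last epoch in which their generation is live, then by increasing $j$, and then by position in $A_j$. Next come $B_1,\dots,B_k$. Last come all the twins, in reverse order. Thus $u<v$ if and only if $\bar v<\bar u$.

The lists are defined in Table 2.

> 1. Begin with all retired documents, in increasing order. Continue with the slots of $W$, filled as follows.
> 2. Distribute the documents of $A_j$ that are neither retired nor in reserve over the $a_j$ slots, in increasing order. The first slot gets $1+(t\bmod 2^j)$ documents, each intermediate slot gets one, and the last gets the rest.
> 3. Let $c_j(t)=\lfloor t/2^{j-1}\rfloor\bmod 2N$. Distribute $B_j$ over the $b_j$ slots, in increasing order. The last slot gets $1+q_jc_j(t)$ documents, each intermediate slot gets one, and the first gets the rest.
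> 4. Fill $R_j$ with the twins of the reserve of $A_j$, in increasing order. It ends with the twin of the guard on duty.
> 5. Call the result the left half. Append the twins of its documents in reverse order.

Table 2: The list $h_t$.

The chain lengths ensure that every slot is nonempty. The left half contains exactly one of $v$ and $\bar v$ for each $v$, so $h_t$ contains every document once.

## Theoretical Analysis

In this section we prove that the lists of Table 2 form a slow sequence, and then use slow sequences to bound all learners that explore locally. By Lemma 1, the first theorem says that an error minimizer can be nearly as slow as the trivial bound permits.

**Theorem 1.** *For all $n\ge64$, $\;F(n)\ge 2^{-15}\,n^2/(\log_2 n)^3$.*

*Proof.* Each $h_t$ has a descent at $b_1a_0$. We use four consequences of Table 2.

- **(a)** Every chain $A_j$ or $B_j$, and every chain of their twins, always appears in increasing order. An $A$ document that has left its reserve stays in the left half.
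- **(b)** The retired documents form a growing initial segment of the ideal order and are shown first. So if $u<v$ and $u$ is retired, then $u$ precedes $v$.
- **(c)** Suppose that the same generation of $A_i$ is live in rounds $s<t$, and that $s\bmod 2^i<t\bmod 2^i$. Then from $h_s$ to $h_t$ no document moves from an $a_i$ slot to a later one. Moreover, the first document of each $a_i$ slot other than the first slot moves to an earlier $a_i$ slot.
- **(d)** If $c_j(t)=c_j(s)$, the $b_j$ slots have the same contents in both rounds. If $c_j(t)>c_j(s)$, the last $b_j$ slot gains at least $q_j$ documents. It then contains the document that ended the first $b_j$ slot in round $s$, and all later documents of $B_j$.

Fix $s<t$, and let $u$ immediately precede $v$ in $h_s$. We must show that $h_t$ orders them correctly. The pair in the middle of the list is always $\max B_k$ followed by its twin, which is correct. Reversing a list and taking twins preserves each $h_t$ and the ideal order. Hence we may assume that $u$ and $v$ lie in the left half. If $u$ is retired in round $s$, then $u<v$ and (b) applies. If they share a slot, (a) applies. Otherwise they lie in consecutive slots, and we go through the five forms.

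*Forms 1 and 2.* The pair consists of $a\in A_i$ and $b\in B_j$, with $i=j$ in form 1 and $i=j-1$ in form 2. We have $a<b$. By (b), we may assume that $a$ is not retired in round $t$, so its generation is live in both rounds. Then $\lfloor s/(N2^j)\rfloor=\lfloor t/(N2^j)\rfloor$, which gives $c_j(s)\le c_j(t)$.

Suppose $c_j(s)<c_j(t)$. In round $s$, the document $b$ either lies outside the first $b_j$ slot or ends it. By (d), it is in the last $b_j$ slot in round $t$. That slot follows every $a_i$ slot, so $a$ precedes $b$.

Suppose $c_j(s)=c_j(t)$. Then $\lfloor s/2^{j-1}\rfloor=\lfloor t/2^{j-1}\rfloor$. It follows that $j\ge2$ and $s\bmod 2^i<t\bmod2^i$. By (d), $b$ stays in its slot. By (c), $a$ does not move to a later slot, and in form 2 it moves to an earlier $a_i$ slot. In both forms $a$ precedes $b$.

*Form 3.* Here $u$ is the twin of a guard on duty and $v\in A_k$, so $v<u$. If $t$ is in a later epoch, the guard has left the reserve. Then $u$ is in the right half, while $v$ is still in the left half. If $t$ is in the same epoch, then $s\bmod2^k<t\bmod2^k$ because $N$ divides $2^k$. In this case $u$ is still in $R_i$, and by (c) $v$ has moved to a slot before it.

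*Form 4.* Here $u\in A_0$. Its generation is live for one epoch only, so it ends no later than any other live generation. Hence $u<v$. If $t$ is in a later epoch, $u$ is retired and (b) applies. Within an epoch, the $a_0$ slots do not change. Neither does the first document of the first $a_j$ slot, of the first $b_j$ slot, or of $R_i$. So $u$ still precedes $v$.

*Form 5.* Here $u=\max B_j$ and $v$ is the twin of $\max A_{j+1}$. We have $u<v$, and neither ever changes slots.

The sequence is therefore slow. It remains to count documents. Since $p_j\le2k+1$ and $q_j\le 2k+2$,

$$\sum_{j=0}^k|A_j|\le\sum_{j=0}^k\big(2^{k+1}+2k\,2^{k-j}\big)\le8k2^k,\qquad \sum_{j=1}^k|B_j|\le 8k^2N.$$

Let $N$ be the largest power of two not exceeding $2^k/k$. Including twins, there are at most $32k2^k$ documents, and $T\ge4^k/(2k)$. Given $n$, take the largest $k$ with $32k2^k\le n$. Then $n<128k2^k$ and $k\le\log_2n$. As $F$ is nondecreasing, $F(n)\ge T\ge n^2/(2^{15}k^3)$. □

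These lists are far from ideal. For $t<T/2$, the reserves hold at least $(k+1)2^{k-1}$ guards, and each of these follows the twins of all of them. Thus $\Omega(n^2)$ pairs are misordered, although only $O(\log^2n)$ adjacent pairs are.

A learner with a different tie-breaking rule could skip to the end of this sequence. We next remove that possibility. We also give the learner more freedom than FairPairs does.

**Definition 2.** *A learner is $w$-local with budget $S$ if it operates as follows. In each deployment it selects some $f\in H$ and makes at most $S$ presentations. For each presentation it chooses a query $q$ and a list in which every document is within $w$ ranks of its position in $f(q)$, and it observes all clicks. All choices may be adaptive and randomized.*

FairPairs is $1$-local. The next theorem holds however large the budget is, and even though each individual comparison is statistically easy.

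**Theorem 2.** *Let $w,S\ge1$ and $\epsilon>0$, and suppose $m=\lfloor n/(2w+1)\rfloor\ge2$. There are a finite set of queries with $n$ documents each, a class $H$, and a click model with the following properties.*

1. *The click model satisfies Document Identity and Relevance Score. When two documents are flipped in adjacent positions, their click probabilities in the lower position differ by at least $1/2$.*
2. *For every $w$-local learner with budget $S$, there are relevances with $f^*\in H$ such that, with probability at least $1-\epsilon$, none of the first $F(m)$ deployed functions is $f^*$.*

*Proof.* Let $T=F(m)$ and number the documents $1,\dots,n$. Take $h_0,\dots,h_{T-1}$ from Lemma 2 with $d=2w+1$, and let $h_T=(1,\dots,n)$. In this proof the numbering is only a reference order, and the ideal list will depend on the query.

Let $M=\lceil2T/\epsilon\rceil$. The queries are the strings $y\in\{1,\dots,M\}^T$. For each string $x$ in the same set, $H$ contains the function

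$$f_x(y)=h_{\mathrm{lcp}(x,y)},$$

where $\mathrm{lcp}$ is the length of the longest common prefix. Draw $x$ uniformly. For query $y$, give relevance $1-i/n$ to the $i$th document of $f_x(y)$, so that $f^*=f_x$.

Clicks are independent. The top result is clicked with probability $1/2+\eta r$, where $r$ is its relevance. A result of relevance $r$ that follows one of relevance $r'$ is clicked with probability

$$\tfrac12+\tfrac14\,\mathrm{sgn}(r-r')+\eta r,\qquad \eta=\min\{1/4,\ \epsilon/(2nST)\}.$$

This is strictly increasing in $r$ and nonincreasing in $r'$, and the first property follows.

The first $T$ deployments involve at most $nST$ click decisions. Replacing $\eta$ by zero thus changes the probability of any event by at most $\epsilon/2$, and we make this replacement. Clicks now depend only on the relative relevance of adjacent presented documents. Such documents are at most $2w+1$ ranks apart in the deployed list.

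Consider a modified process. In deployment $t=1,\dots,T$, whenever the query begins with $x_1\cdots x_t$, generate clicks as if its ideal list were $h_T$. For every other query $y$ use the true list $f_x(y)$, which is determined by $x_1\cdots x_t$. In this process, the function $f_z$ selected in deployment $t$ is independent of $x_t$. So with probability at least $1-T/M\ge1-\epsilon/2$, in every deployment $t$ the selected string has $z_t\ne x_t$.

Whenever $z_t\neq x_t$, the modification has no effect on that deployment. Indeed, let $y$ begin with $x_1\cdots x_t$. The deployed list for $y$ is $h_p$ with $p<t$, and the ideal list is $h_{p'}$ with $p'\ge t$. By Lemma 2, $h_{p'}$ and $h_T$ agree on all pairs that are at most $2w+1$ ranks apart in $h_p$.

The two processes can therefore be coupled to agree until some deployment $t$ selects $z_t=x_t$. Also, $z\ne x$ implies $f_z(x)\ne h_T=f_x(x)$. This proves the second property on average over $x$, and hence for some $x$. □

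By Theorem 1, $F(m)=\Omega(n^2/\log^3n)$ for fixed $w$. For complete deployments, the same argument with $d=1$ and no clicks forces $F(n)$ nonideal deployments with probability $1-\epsilon$. This matches Lemma 1 exactly. In the worst case over classes, no learner that deploys members of the class has a better guarantee than an arbitrary error minimizer.

## Practical Considerations

The two lower bounds have different limitations. Theorem 1 uses one query and keeps the ranking poor for a long time, but it concerns an unfavorable tie-breaking rule. It shows that minimizing error, which is all that the original convergence theorem asks of the learner, cannot guarantee fast convergence. It does not show that a particular method, such as a ranking SVM, is slow.

Theorem 2 covers every local learner, but it uses exponentially many queries and a class designed for the purpose. It also concerns exact convergence. The functions deployed in its proof may be wrong on only a small fraction of queries, so it gives no comparable bound for approximate learning.

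Both results count deployments rather than clicks, and both are asymptotic. With our constants, they say nothing about a single page of ten results.

## Learning Convergence

In this section we show that the loss in Theorem 1 cannot be removed entirely. Together with Lemma 1, this gives a subquadratic guarantee for every error minimizer.

**Theorem 3.** *$F(n)=o(n^2)$.*

A slow sequence of quadratic length would contain long stretches that reveal only a constant number of relations per round. We show that, from such stretches, one can always delete a few documents and eliminate a descent. Repeating this leads to a contradiction.

**Definition 3.** *A window of length $\ell$ consists of lists $h_1,\dots,h_\ell$ of a set of documents, a partition of that set into threads, and partial orders $P_1\subseteq\dots\subseteq P_{\ell+1}$ contained in the ideal order. Each thread is a chain of $P_1$, each $h_t$ is a linear extension of $P_t$, and every pair adjacent in $h_t$ is comparable in $P_{t+1}$.*

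*The pairs in $P_{\ell+1}\setminus P_1$ are new, and their number is the cost. The window is $\Delta$-deep if*

1. *for every new pair $u<v$, at least $\Delta$ documents of the thread of $v$ lie strictly between $u$ and $v$ in the ideal order, and*
2. *$P_{\ell+1}$ has $\Delta$ disjoint incomparable pairs.*

Each thread appears in increasing order in every list, and each run of $h_t$ is a chain of $P_{t+1}$. A pair that is misordered in one list and lies within a run of another is therefore new.

**Definition 4.** *A cheap family with $r$ descents is an infinite sequence of windows with boundedly many threads, in which every list has exactly $r$ descents. The windows have lengths $\ell\to\infty$ and costs $O(\ell)$, and are $\Delta$-deep with $\Delta\to\infty$.*

Keeping only rounds $t_1<\dots<t_e$ of a window, with the orders $P_{t_1},\dots,P_{t_e},P_{t_e+1}$, gives a window that is no more costly and no less deep. To *thin* a family is to keep $\Omega(\ell)$ rounds from each of infinitely many windows. The result is again cheap. In particular, any attribute of a round that has boundedly many values can be made constant by thinning.

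**Lemma 3.** *If $F(n)$ is not $o(n^2)$, then a cheap family exists.*

*Proof.* Take slow sequences of length $\Omega(n^2)$ for infinitely many $n$. Let $P_t$ be the transitive closure of the correctly oriented pairs that were adjacent before round $t$. Each descent of $h_t$ gives a pair in $P_{t+1}\setminus P_t$, so there are at most $\binom n2$ descents in total.

Divide the sequence into thirds. Some list in the first third has $O(1)$ descents, and we use its runs as threads. The last third contains $\Omega(n^2)$ distinct descents, all still incomparable at the end of the middle third. A graph with $n$ vertices and $\Omega(n^2)$ edges has a matching of size $\Omega(n)$, so $\Omega(n)$ of these pairs are disjoint.

Cut the middle third into $\Omega(n^{3/2})$ windows of length $\ell=\lfloor\sqrt n\rfloor$. Their sets of new pairs are disjoint. Let $\Delta=\lfloor n^{1/4}\rfloor$. For each $u$ and each thread, at most $\Delta$ choices of $v$ violate the first depth condition. These $O(n\Delta)=o(n^{3/2})$ pairs spoil fewer than half of the windows. One of the remaining windows has cost $O(\sqrt n)=O(\ell)$. At least half of its lists have $O(1)$ descents, and thinning makes their number constant. □

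*Proof of Theorem 3.* Suppose that a cheap family exists, and let $r$ be the least number of descents of any cheap family. We discard windows with $\Delta<1$. Then $r\ge1$, since an increasing list would make $P_{\ell+1}$ total.

For a thread $X$, let $\theta_j^X(t)$ count its documents in the first $j$ runs of $h_t$. These are the smallest documents of $X$. Say that a family *drains at $j$* if each window has a thread $X$ for which $\theta^X_j(t)$ is strictly decreasing in $t$. This requires $j\le r$.

For a given $j$, let $b(t)$ be the last document of run $j$ and $a(t)$ the first document of run $j+1$. We use the following observation twice.

> $(\ast)$ If $a(t)$ and $b(t)$ each stay in one thread and $a(t)$ is nonincreasing, then $b(t)$ is strictly decreasing, and so the family drains at $j$.

Indeed, if $s<t$ and $b(s)\le b(t)$, then $a(t)\le a(s)<b(s)\le b(t)$ holds in $P_t$. This is impossible because $h_t$ puts $b(t)$ before $a(t)$.

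*Step 1: some cheap family with $r$ descents drains.* Let $z(t)$ be the smallest document that is not in its ideal position in $h_t$, and let $x(t)>z(t)$ occupy that position. The documents before $x(t)$ are exactly those smaller than $z(t)$, in increasing order. Hence $z(t)$ is preceded by a larger document. Thin so that $z(t)$ begins run $j+1$ for a fixed $j$, and so that $x(t)$ lies in a fixed thread $X$.

We claim that $z$ is constant in each window. Suppose $z(s)<z(t)$ for two rounds, in either temporal order. Since $h_s$ shows $X$ in increasing order, $x(s)$ is the smallest document of $X$ that exceeds $z(s)$. Thus $x(s)\le x(t)$, and both $z(s)$ and $x(s)$ lie in the first run of $h_t$. They are misordered in $h_s$, so they form a new pair. No document of $X$ lies between them, which contradicts depth.

So $a(t)=z(t)$ is constant. Thin to fix the thread of $b(t)$, and apply $(\ast)$.

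*Step 2: making $a(t)$ nonincreasing.* Among all cheap families with $r$ descents, take one that drains at the largest possible $j$, through threads $X$. Drop the first round of each window. Let $u(t)$ be the first document of $X$ after run $j$. It exists and is strictly decreasing.

If $u(t)$ is not in run $j+1$, then $\theta_{j+1}^X(t)=\theta_j^X(t)$. This happens in only $o(\ell)$ rounds, since otherwise thinning would give a family that drains at $j+1$. Thin so that $u(t)$ always lies in run $j+1$, and so that $a(t)$ and $b(t)$ lie in fixed threads.

If $s<t$ and $a(s)<a(t)$, then $(a(s),u(t))$ is a new pair. To see this, note that $a(s)<a(t)\le u(t)$ holds in $P_{\ell+1}$. On the other hand, $u(t)<u(s)$ places $u(t)$ in the first $j$ runs of $h_s$, before $a(s)$.

We now use the standard labeling argument for monotone subsequences. Let $L(t)$ be the length of the longest strictly increasing subsequence of $a(\cdot)$ ending at round $t$. The documents $u(t)$ are distinct, so $\sum_t(L(t)-1)$ is at most the cost. Hence $L(t)$ is bounded on at least half of the rounds, and we thin to make it constant. Then $a(t)$ is nonincreasing. By $(\ast)$, $b(t)$ is strictly decreasing. Call its thread $Y$.

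*Step 3: recent values of $b$ lie in run $j+1$.* Call round $t$ *good* if $t\ge3$ and $b(t-2)$ lies in run $j+1$ of $h_t$. In a good round, that run contains every document $v\in Y$ with $b(t)<v\le b(t-2)$.

If $t\ge3$ is not good, then $b(t-2)$ lies beyond run $j+1$. For every $s\le t-2$ we then have

$$\theta^Y_{j+1}(t)<\theta_j^Y(t-2)\le\theta_j^Y(s)\le\theta_{j+1}^Y(s).$$

So $\theta^Y_{j+1}$ strictly decreases along the rounds $t\geq 3$ of either parity that are not good. By the maximality of $j$, the number $\beta$ of rounds that are not good is $o(\ell)$.

Cut each window into blocks of $m=\lfloor\sqrt{\ell/\beta}\rfloor$ consecutive rounds. Then $m\to\infty$ and $\beta=o(\ell/m)$, so almost all blocks contain only good rounds. Different blocks have disjoint sets of new pairs. Hence some block has only good rounds and cost $O(m)$. We work within this block.

*Step 4: removing a descent.* Let $\Lambda(t)$ be the set of documents in run $j+1$ of $h_t$ that are smaller than $b(t)$. It is a prefix of that run, containing $a(t)$ but not $b(t-1)$. Let $y(t)$ be the next document of the run, so that $b(t)<y(t)\le b(t-1)$.

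Suppose $t$ and $t+1$ are both in the block. Every $y\in\Lambda(t)\cup\{y(t)\}$ satisfies

$$a(t+1)\le a(t)\le y\le b(t-1)\qquad\text{in }P_{t+1}.$$

Both $a(t+1)$ and $b(t-1)$ lie in run $j+1$ of $h_{t+1}$, so $y$ lies in that run too. The same run contains $b(t)$. This has three consequences.

First, $b(t)$ and $y(t)$ are comparable in $P_{t+2}$.

Second, $(y,b(t))$ is a new pair of the block for each $y\in\Lambda(t)$. The documents $b(t)$ are distinct, so $\sum_t|\Lambda(t)|=O(m)$, where the sum omits the last round.

Third, $\Lambda(t)\subseteq\Lambda(t+1)$. Otherwise some $y\in\Lambda(t)$ exceeds $b(t+1)$. Let $v$ be the smallest document of $Y$ that exceeds $y$, so that $b(t+1)<v\le b(t)$. Then $v$ precedes $y$ in $h_t$, and the two share a run in $h_{t+1}$. They form a new pair with no document of $Y$ between them, which contradicts depth.

The sets $\Lambda(t)$ are thus nested and have bounded average size. So they equal one set $\Lambda$ of bounded size in $\Omega(m)$ rounds $t_1<\dots<t_e$. We may take these rounds at least two apart and exclude the last round of the block.

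Delete $\Lambda$ from their lists. Runs $j$ and $j+1$ merge, and the only adjacency created is between $b(t)$ and $y(t)$. By the first consequence, the shortened lists form a window with the restrictions of $P_{t_1},\dots,P_{t_e},P_{t_e+2}$. This window has length $\Omega(m)$ and cost $O(m)$, and it is $(\Delta-|\Lambda|)$-deep. We have obtained a cheap family with $r-1$ descents, contradicting the choice of $r$. No cheap family exists, and Lemma 3 completes the proof. □

The proof gives no explicit rate, so the precise order of $F(n)$ between $n^2/\log^3n$ and $o(n^2)$ remains open.

## Conclusions

We studied how far the convergence theorem for FairPairs can be improved when all new comparisons come from retraining. If the class contains the ideal function and deployments are complete, no further exploration is needed, and every error minimizer converges in $o(n^2)$ deployments. However, the worst-case saving over one deployment per pair of documents is at most a factor of order $\log^3n$. For a suitable class over many queries, the same limit on exact convergence applies to every learner whose randomization moves results by a bounded number of ranks. Whether such a bound holds for all learners with polynomially many queries, or with linear ranking functions, is a question for future work.

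## References

Ajtai, M.; Komlós, J.; and Szemerédi, E. 1983. Sorting in $c\log n$ parallel steps. *Combinatorica* 3(1):1–19.

Alon, N.; Moran, S.; and Moran, S. 2026. Sorting from counterexamples. arXiv:2608.21579.

Angluin, D. 1990. Negative results for equivalence queries. *Machine Learning* 5(2):121–150.

Asinowski, A.; Banderier, C.; and Hackl, B. 2021. Flip-sort and combinatorial aspects of pop-stack sorting. *Discrete Mathematics and Theoretical Computer Science* 22(2).

Bei, X.; Chen, N.; and Zhang, S. 2013. On the complexity of trial and error. In *Proceedings of the ACM Symposium on Theory of Computing (STOC)*.

Droste, S.; Jansen, T.; and Wegener, I. 2006. Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory of Computing Systems* 39(4):525–544.

Emamjomeh-Zadeh, E., and Kempe, D. 2017. A general framework for robust interactive learning. In *Advances in Neural Information Processing Systems (NIPS)*.

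Li, C.; Kveton, B.; Lattimore, T.; Markov, I.; de Rijke, M.; Szepesvári, C.; and Zoghi, M. 2019. BubbleRank: Safe online learning to re-rank via implicit click feedback. In *Proceedings of the Conference on Uncertainty in Artificial Intelligence (UAI)*.

Radlinski, F., and Joachims, T. 2006. Minimally invasive randomization for collecting unbiased preferences from clickthrough logs. In *Proceedings of the National Conference on Artificial Intelligence (AAAI)*. arXiv:cs/0605037.

Raman, K.; Joachims, T.; Shivaswamy, P.; and Schnabel, T. 2013. Stable coactive learning via perturbation. In *Proceedings of the International Conference on Machine Learning (ICML)*.

Ungar, P. 1982. $2N$ noncollinear points determine at least $2N$ directions. *Journal of Combinatorial Theory, Series A* 33(3):343–347.
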